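# A sharp lower complexity bound for the hybrid conjugate gradient method ADHCG on strongly convex functions with 1-Lipschitz gradient

Claude

*Autonomous unpublished manuscript*

**Abstract** The method ADHCG of Livieris, Tampakas and Pintelas combines the DY and HS+ update parameters with a weight derived from the self-scaling memoryless BFGS update. We determine how far its global convergence theorem can be strengthened on $m$-strongly convex functions with $L$-Lipschitz gradient. Suppose that $L\le1$, that $\kappa=L/m$ exceeds a fixed constant, and that the Armijo constant is below $1/2$. Then, in the worst case over dimensions, functions and Wolfe stepsizes, both published variants need $\Theta(Lm^{-2}\log(1/\varepsilon))$ iterations to reach relative accuracy $\varepsilon\le1/2$. For $L=1$ the dependence on the condition number is therefore $\kappa^2$, whereas steepest descent needs only $O(\kappa\log(1/\varepsilon))$ iterations. The lower bound holds for every positive strong Wolfe tolerance. An example in two variables shows that no choice of the scaling parameter gives a rate that depends on $\kappa$ alone. In contrast, a scale-invariant form of the weight achieves $O(\kappa\log(1/\varepsilon))$ for all $m$ and $L$.

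**Keywords** Unconstrained optimization · Conjugate gradient method · Self-scaling memoryless BFGS · Worst-case complexity · Lower bound

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where $f$ is smooth and strongly convex, with minimizer $x^*$ and minimum value $f^*$. A conjugate gradient method computes $x_{k+1}=x_k+\alpha_kd_k$, and forms its next direction from $d_k$, the new gradient and an update parameter $\beta_k$. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The parameters of Dai and Yuan (DY) [7] and of Hestenes and Stiefel (HS) [10] are

$$\beta_k^{\rm DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad \beta_k^{\rm HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.$$

The first has a strong convergence theory, and the second tends to restart the iteration after a short step. To obtain both properties, Andrei [2] used convex combinations of the two. Babaie-Kafaki and Ghanbari [4] considered the form

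$$\beta_k=\lambda_k\beta_k^{\rm DY}+(1-\lambda_k)\max\{\beta_k^{\rm HS},0\},\qquad\lambda_k\in[0,1].\tag{1.2}$$

In the method ADHCG, Livieris, Tampakas and Pintelas [12] choose $\lambda_k$ by fitting the search direction matrix to the self-scaling memoryless BFGS matrix. They prove that $\liminf\|g_k\|=0$ under the Wolfe conditions, given a bounded level set, a Lipschitz gradient, and scaling parameters bounded away from zero and infinity. They also report good numerical results for two variants, ADHCG$_1$ and ADHCG$_2$. They leave for future research the behavior of the method as the condition number grows.

Some worst-case results are available for other conjugate gradient methods. Nemirovsky and Yudin [13] showed that classical methods can lose their advantage over steepest descent on nonquadratic functions. Das Gupta et al. [8] proved rates for the Polak–Ribière and Fletcher–Reeves methods with exact line searches, and computed their worst cases over as many as four iterations. Karimi and Vavasis [11] obtained the optimal order $\sqrt\kappa$ by mixing conjugate gradient steps with geometric descent steps. Drawbacks of self-scaling in quasi-Newton methods were found by Nocedal and Yuan [15] and, for nonsmooth functions, by Asl and Overton [3]. To our knowledge, no iteration bound, upper or lower, has been published for ADHCG.

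In this work, we answer the worst-case form of the question in [12] for $L\le 1$. This is the range in which the cap that both variants place on the scaling parameter is never active. Let $N(\varepsilon)$ be the first $k$ such that $f(x_k)-f^*\le\varepsilon(f(x_0)-f^*)$, where $0<\varepsilon\le1/2$. The table gives the worst case of $N(\varepsilon)/\log(1/\varepsilon)$ over dimensions, functions, starting points and Wolfe stepsizes. The threshold $\kappa_0$ and the implied constants depend only on the line search parameters. The lower bounds assume an Armijo constant below $1/2$.

| Method | Range | Worst case |
|---|---|---|
| ADHCG$_1$ and ADHCG$_2$ | $L\le1,\ \kappa\ge\kappa_0$ | $\Theta(L/m^2)=\Theta(\kappa^2/L)$ |
| ADHCG$_2$ | $1\le L\le1/m,\ m\le1/\kappa_0$ | $\Theta(1/m^2)$ |
| ADHCG without scaling | all $m,L$ | $O(\kappa+1/m)$ |
| Scale-invariant weight (2.9) | all $m,L$ | $O(\kappa)$ |

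Two consequences concern the first row. When $L=1$, self-scaling worsens the worst case by a factor of order at least $\kappa$. Also, multiplying the objective by $t\in(0,1)$ multiplies the worst-case order by $1/t$, although the condition number is unchanged.

Section 2 recalls the method and rewrites its hybridization parameter. Section 3 proves the upper bounds. Section 4 constructs the matching example, which is our main result. Section 5 treats arbitrary scaling parameters, and Section 6 concludes.

## 2 The method and its hybridization parameter

The direction in [12] uses the modification of Zhang, Zhou and Li [21]:

$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_k\Big(I-\frac{g_{k+1}g_{k+1}^T}{\|g_{k+1}\|^2}\Big)d_k.\tag{2.1}$$

The square in the denominator is missing from formula (3.4) of [12], but is present in the analysis there. By (2.1), $g_k^Td_k=-\|g_k\|^2$.

Given a scaling parameter $\theta_k>0$, the Frobenius norm fit of [12] yields

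$$\lambda_k^*=\frac{s_k^Tg_k}{\|g_k\|^2}\Big[\frac{s_k^Ty_k}{\|s_k\|^2}-\frac1{\theta_k}\frac{\|y_k\|^2}{s_k^Ty_k}-1\Big]+\Big(\frac1{\theta_k}-1\Big)\frac{y_k^Tg_k}{\|g_k\|^2}.\tag{2.2}$$

**Algorithm 1 (ADHCG [12])**

*Step 1.* Choose $x_0$ and $0<\sigma_1<\sigma_2<1$. Put $d_0=-g_0$ and $k=0$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* Put $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ satisfies

$$f(x_{k+1})-f(x_k)\le\sigma_1\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma_2g_k^Td_k.\tag{2.3}$$

*Step 4.* Let $\lambda_k$ be the point of $[0,1]$ nearest to $\lambda_k^*$. If $g_{k+1}\ne0$, compute $d_{k+1}$ from (1.2) and (2.1). Increase $k$ by one and return to Step 2.

The *strong* Wolfe conditions require in addition that $|g_{k+1}^Td_k|\le\sigma_2|g_k^Td_k|$.

The scalings of Oren and Luenberger [16] and of Oren and Spedicato [17] are

$$\theta_k^{\rm OL}=\frac{s_k^Ty_k}{\|s_k\|^2},\qquad\theta_k^{\rm OS}=\frac{\|y_k\|^2}{s_k^Ty_k}.\tag{2.4}$$

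Following Al-Baali [1], both are capped at one. Thus ADHCG$_1$ uses $\theta_k=\min\{\theta_k^{\rm OL},1\}$, and ADHCG$_2$ uses $\theta_k=\min\{\theta_k^{\rm OS},1\}$.

We work with the ratios

$$\tau_k=\frac{d_k^Ty_k}{\|g_k\|^2},\quad p_k=\frac{y_k^Tg_k}{\|g_k\|^2},\quad u_k=\frac{\|d_k\|}{\|g_k\|},\quad r_k=\frac{\|g_{k+1}\|}{\|g_k\|},\quad\rho_k=\frac{\|y_k\|}{\|g_k\|}.\tag{2.5}$$

They satisfy $u_k\ge1$, $|p_k|\le\rho_k$ and $r_k^2=1+2p_k+\rho_k^2$. The second condition in (2.3) reads $\tau_k\ge\gamma$, where $\gamma:=1-\sigma_2$. Its strong form reads $|\tau_k-1|\le\sigma_2$. Moreover,

$$\beta_k^{\rm DY}=\frac{r_k^2}{\tau_k},\qquad\beta_k^{\rm HS}=\frac{p_k+\rho_k^2}{\tau_k},\tag{2.6}$$

$$\theta_k^{\rm OL}=\frac{\tau_k}{\alpha_ku_k^2},\qquad\theta_k^{\rm OS}=\frac{\rho_k^2}{\alpha_k\tau_k}.\tag{2.7}$$

Since $s_k^Tg_k=-\alpha_k\|g_k\|^2$, formula (2.2) becomes

$$\lambda_k^*=\alpha_k-\frac{\tau_k}{u_k^2}-p_k+\frac1{\theta_k}\Big(p_k+\frac{\rho_k^2}{\tau_k}\Big).\tag{2.8}$$

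Suppose that $f$ is multiplied by $t>0$ and the iterates are kept fixed. The ratios (2.5) do not change, but $\alpha_k$ is divided by $t$ and the scalings (2.4) are multiplied by $t$. Hence $\lambda_k^*$ depends on the units of $f$.

This dependence disappears if (2.8) is evaluated for $f/\theta_k^{\rm OL}$, whose Oren–Luenberger scaling is one. A similar normalization of the memoryless BFGS direction is used by Dai and Kou [6]. The stepsize is then $\tau_k/u_k^2$, and (2.8) reduces to $\rho_k^2/\tau_k$. This gives the scale-invariant weight

$$\lambda_k=\min\Big\{1,\frac{\|y_k\|^2}{d_k^Ty_k}\Big\}.\tag{2.9}$$

## 3 Complexity analysis

**Assumption 1** The function $f:\mathbb R^n\to\mathbb R$ is $m$-strongly convex and its gradient is $L$-Lipschitz, where $0<m\le L$. We put $\kappa=L/m$.

Let $\Phi_k=f(x_k)-f^*$ and $\Gamma_k=\|g_k\|^2/(2m\Phi_k)$. The standard inequalities for this class [14, Section 2.1] give

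$$1\le\Gamma_k\le\kappa,\qquad m\le\theta_k^{\rm OL}\le\theta_k^{\rm OS}\le L,\tag{3.1}$$

and $f(x_{k+1})\ge f(x_k)+g_k^Ts_k+\|y_k\|^2/(2L)$. In particular, both variants satisfy all hypotheses of the convergence theorem in [12]. From $f(x_{k+1})\le f(x_k)$ and $\theta_k^{\rm OL}\le L$, we obtain

$$\rho_k^2\le2L\alpha_k,\qquad u_k^{-2}\le L\alpha_k/\gamma.\tag{3.2}$$

Throughout this section, $0<\varepsilon\le1/2$, the index $N\ge1$ satisfies $\Phi_N>\varepsilon\Phi_0$, and sums run over $0\le k<N$. The letter $C$ denotes constants that depend only on $\sigma_1$ and $\sigma_2$. We write $t_+=\max\{t,0\}$.

By (2.3), $\Phi_{k+1}\le(1-2\sigma_1m\alpha_k\Gamma_k)\Phi_k$. Therefore

$$\sum\alpha_k\le\sum\alpha_k\Gamma_k\le A:=\frac{\log(1/\varepsilon)}{2\sigma_1m}.\tag{3.3}$$

For steepest descent $u_k=1$, so (3.2) and (3.3) give the classical bound $N\le C\kappa\log(1/\varepsilon)$.

The first lemma measures the additional cost of the weights. It uses, in quantitative form, the observation behind Property (∗) of Gilbert and Nocedal [9]: the HS parameter is small when the gradient changes little.

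**Lemma 3.1** *Suppose that Assumption 1 holds. For any weights $\lambda_k\in[0,1]$, the method defined by (1.2), (2.1) and (2.3) satisfies*

$$N\le2\sum\frac{\lambda_k^2}{\tau_k^2}+\frac{5LA}{\gamma^2}.\tag{3.4}$$

*Proof* We have $|\beta_k^{\rm HS}|\le r_k\rho_k/\tau_k$ and $r_k\le1+\rho_k$. Hence $0\le\beta_k/r_k\le(\lambda_k+\rho_k)/\tau_k$. The two terms in (2.1) are orthogonal, so

$$u_{k+1}^2\le1+(\beta_k/r_k)^2u_k^2.\tag{3.5}$$

Together with (3.2), this yields

$$\frac{u_{k+1}^2}{u_k^2}\le\frac{2\lambda_k^2}{\tau_k^2}+\frac{5L\alpha_k}{\gamma^2}.$$

The product of the left-hand sides is $u_N^2\ge1$. By the arithmetic–geometric mean inequality, their sum is at least $N$. Now apply (3.3). □

By (2.8), a small increase of the gradient norm can make $\lambda_k$ large. The next lemma bounds the total of these increases.

**Lemma 3.2** *Suppose that Assumption 1 holds. For ADHCG$_1$ with $L\le1$, and for ADHCG$_2$ with $L\le1/2$,*

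$$\sum(\log r_k)_+\le C\kappa\log(1/\varepsilon).$$

*Proof* By (3.1), $\sum\log r_k=\log(\|g_N\|/\|g_0\|)\le\frac12\log\kappa$. It therefore suffices to bound the sum of $-\log r_k$ over the indices with $r_k<1$.

If $r_k\le1/2$, then $\rho_k\ge1/2$, and (3.2) gives $8L\alpha_k\ge1$. Thus

$$-\log r_k=\frac12\log\frac{\Gamma_k}{\Gamma_{k+1}}+\frac12\log\frac{\Phi_k}{\Phi_{k+1}}\le4L\alpha_k\Gamma_k+\frac12\log\frac{\Phi_k}{\Phi_{k+1}}.$$

These indices contribute at most $4LA+\frac12\log(1/\varepsilon)$.

Now let $1/2<r_k<1$. Then $p_k<0$ and $-\log r_k\le1-r_k^2\le\min\{1,2|p_k|\}$. We claim that

$$|p_k|\le CL\alpha_k\quad\text{or}\quad u_{k+1}\le C.\tag{3.6}$$

If $\beta_k^{\rm HS}>0$, then $|p_k|<\rho_k^2\le2L\alpha_k$. Otherwise (3.5) gives $u_{k+1}^2\le1+\lambda_k^2u_k^2/\tau_k^2$, and there are three cases.

- If $\lambda_k=0$, then $u_{k+1}=1$.
- If $\lambda_k>0$ and $\theta_k\le1/2$, then (2.8) gives $(1-\theta_k)|p_k|<\theta_k\alpha_k+\rho_k^2/\tau_k\le3L\alpha_k/\gamma$.
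- If $\lambda_k>0$ and $\theta_k>1/2$, then the method is ADHCG$_1$, and $\alpha_ku_k^2<2\tau_k$ by (2.7). Since $p_k<0$ and $\theta_k\le L\le1$, we have $\lambda_k\le\alpha_k+2\rho_k^2/\tau_k\le5\alpha_k/\gamma$. Using $\lambda_k^2\le\lambda_k$, we get $u_{k+1}^2\le1+10/\gamma^2$.

This proves (3.6). By (3.2), it follows that $-\log r_k\le CL(\alpha_k+\alpha_{k+1})$ when $k<N-1$. The index $k=N-1$ contributes at most one. Hence the indices with $1/2<r_k<1$ contribute at most $CLA+1$. Since $LA=\kappa\log(1/\varepsilon)/(2\sigma_1)$, the lemma follows. □

**Theorem 3.1** *Suppose that Assumption 1 holds, that the stepsizes satisfy (2.3), and that $0<\varepsilon\le1/2$. Then $N(\varepsilon)\le CK\log(1/\varepsilon)$, where $C$ depends only on $\sigma_1,\sigma_2$ and*

*(i) $K=\kappa$ for the weight (2.9);*

*(ii) $K=\kappa+1/m$ for ADHCG with $\theta_k\equiv1$;*

*(iii) $K=\kappa+1/m^2$ for ADHCG$_2$;*

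*(iv) $K=L/m^2$ for ADHCG$_1$ and ADHCG$_2$, provided that $L\le1$.*

*Proof* In each case $K\ge1$, so it suffices to bound $N$ by means of (3.4).

(i) We have $\lambda_k^2\le\lambda_k\le2L\alpha_k/\gamma$. Hence $N\le CLA$.

(ii) If $\theta_k=1$, then (2.8) gives $\lambda_k^2\le\lambda_k\le\alpha_k+2L\alpha_k/\gamma$. Hence $N\le C(1+L)A$.

(iii) The indices with $\theta_k=1$ are treated as in (ii). If $\theta_k=\theta_k^{\rm OS}<1$, then (2.7) and (2.8) give $\lambda_k\le\min\{1,2\alpha_k\}+\rho_k/\theta_k$. Consequently,

$$\frac{\lambda_k^2}{\tau_k^2}\le\frac{4\alpha_k}{\tau_k^2}+\frac{2\alpha_k}{\tau_k\theta_k}\le C\Big(1+\frac1m\Big)\alpha_k.$$

Thus $N\le C(1+L+1/m)A$. The claim follows because $1/m\le\kappa+1/m^2$.

(iv) For ADHCG$_2$ with $1/2<L\le1$, use (iii). In the remaining cases $m\le\theta_k\le1$, and

$$\min\{1,(p_k)_+\}\le\min\{1,\tfrac12(r_k^2-1)_+\}\le2(\log r_k)_+.$$

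It follows from (2.8) that

$$\lambda_k^2\le\lambda_k\le\alpha_k+\frac{\rho_k^2}{\theta_k\tau_k}+\min\Big\{1,\frac{(p_k)_+}{\theta_k}\Big\}\le\frac{3\kappa\alpha_k}{\gamma}+\frac2m(\log r_k)_+.$$

By (3.3) and Lemmas 3.1 and 3.2, $N\le C(\kappa/m)\log(1/\varepsilon)$. □

## 4 A matching lower bound

We now show that part (iv) is attained. The example runs in cycles. During a cycle, the method takes about $1/m$ steps almost tangent to a level surface while the gradient norm grows slowly. Formula (2.8) responds to this growth by selecting DY, so no restart occurs. The cycle ends with a restart at a sharp corner of the level surface. The whole cycle removes only a fraction $O(1/\kappa)$ of the error.

As in the examples of Powell [19] and Dai [5], we prescribe a repeating pattern of iterates and gradients, and find the function afterwards. For this we use the following result of Taylor, Hendrickx and Glineur [20, Corollary 1].

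**Lemma 4.1** *Let $K>0$, and let countably many triples $(x_i,g_i,F_i)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ satisfy*

$$F_i-F_j-g_j^T(x_i-x_j)\ge\frac1{2K}\|g_i-g_j\|^2\quad\text{for all }i,j.$$

*Then there is a convex function $F$ with $K$-Lipschitz gradient such that $F(x_i)=F_i$ and $\nabla F(x_i)=g_i$ for all $i$.*

The statement in [20] is for finite families. The countable case follows by applying the Arzelà–Ascoli theorem to the interpolants of increasing finite subfamilies and to their gradients.

It is convenient to use the scaled directions $D_k=d_k/\|g_k\|^2$. They satisfy

$$g_k^TD_k=-1,\qquad\tau_k=y_k^TD_k=1+g_{k+1}^TD_k.\tag{4.1}$$

When $\lambda_k=1$, the update (2.1) reads

$$D_{k+1}=\frac{D_k}{\tau_k}-\Big(2-\frac1{\tau_k}\Big)\frac{g_{k+1}}{\|g_{k+1}\|^2}.\tag{4.2}$$

Put $\sigma=\min\{\sigma_2,1/4\}$ and $q=1-\sigma/2$. The construction uses numbers $\eta,h>0$ and an integer $M$ such that

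$$1/M\le h\le\eta^2.\tag{4.3}$$

In this section, the constants implied by $O(\cdot)$ depend only on $\sigma$. We fix $\eta$ sufficiently small in terms of $\sigma$. All estimates are uniform in $h$ and $M$ subject to (4.3).

### 4.1 Construction of the iterates

*Step I. One cycle in the plane.* Let $D_0=(1/\eta,0)$, $g_1=(0,1)$ and $D_1=D_0-g_1$. This is (4.2) with $\tau_0=1$. The vector $g_0$ will be chosen in Step III. For $1\le k\le M$, put

$$\delta_k=\eta\,(q^{k-1}+1/M),\qquad\ell_k=hq^{k-1}+1/M,$$

and define $g_{k+1}=g_k+y_k$, where

$$y_k=\delta_k(1,1)\quad(k<M),\qquad y_M=\delta_M(1,-1).$$

Since $\sum\delta_k=O(\eta)$, we have $g_k=(0,1)+O(\eta)$ for $1\le k\le M+1$. Define $D_2,\dots,D_M$ by (4.2), with $\tau_k=y_k^TD_k$. This recurrence preserves $g_k^TD_k=-1$. Finally, put $D_{M+1}=-g_{M+1}/\|g_{M+1}\|^2$, which is a restart.

Let $z_k$ be the sum of the two coordinates of $D_k$, and put $\delta_0=\eta$. We claim that

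$$|z_k-1/\delta_{k-1}|\le2,\qquad1\le k\le M.\tag{4.4}$$

This holds for $k=1$. Suppose that it holds for some $k<M$. Then $\tau_k=\delta_kz_k=\delta_k/\delta_{k-1}+O(\eta)$. Since $q\le\delta_k/\delta_{k-1}\le1+\eta^2$, we get $|\tau_k-1|\le\sigma$. By (4.2),

$$z_{k+1}=1/\delta_k-(2-1/\tau_k)(1+O(\eta)),$$

which proves (4.4) for $k+1$.

For $1\le k\le M$, we have $g_k=(0,1)+t_k(1,1)$ with $t_k=O(\eta)$. By (4.1), the second coordinate of $D_k$ is $-1-t_kz_k=O(\eta)z_k$. Therefore

$$\frac{D_k}{\|D_k\|}=(1,0)+O(\eta),\qquad\frac1{\|D_k\|}=\delta_{k-1}(1+O(\eta))\le\eta(1+O(\eta)).\tag{4.5}$$

In particular, $\tau_M=\delta_M/\delta_{M-1}+O(\eta)$. Thus $|\tau_k-1|\le\sigma$ for $0\le k\le M$.

Let $P=M+2$, $\ell_0=\ell_{M+1}=h$ and $F_0=\eta/4$. For $0\le k<P$, define

$$s_k=\ell_k\frac{D_k}{\|D_k\|},\qquad F_{k+1}=F_k-\frac{3\ell_k}{4\|D_k\|}.\tag{4.6}$$

The last step lowers $F_k$ by $\frac34h(1+O(\eta))$. All the other steps together lower it by

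$$O(\eta h)+O\Big(\sum_{k=1}^M\ell_k\delta_k\Big)=O(\eta)(h+1/M)=O(\eta h).$$

Hence $\zeta:=(F_P/F_0)^{1/2}$ satisfies

$$1-\zeta^2=\frac{3h}{\eta}(1+O(\eta))=O(\eta).\tag{4.7}$$

*Step II. Embedding.* Let $n\ge4$ be the least integer with $\zeta^{n-2}\le\eta^2$. Let $e_0,\dots,e_{n-1}$ be the standard basis of $\mathbb R^n$, and let $S$ be the cyclic shift $e_i\mapsto e_{i+1}$. Put

$$w=(e_1-e_0)/\sqrt2,\qquad\nu=(e_0+e_1)/\sqrt2.$$

The displacement over one cycle is $\sum_{k<P}s_k=(1,0)+O(\eta)$. Choose $R=1/\sqrt2+O(\eta)$ so that $R(\zeta e_1-e_0)$ has the same length.

Two linear isometries from the plane onto $\operatorname{span}\{e_0,e_1\}$ send the displacement to $R(\zeta e_1-e_0)$. We use the one for which

$$(1,0)\mapsto w+O(\eta),\qquad(0,1)\mapsto\nu+O(\eta),$$

and identify the vectors of Step I with their images. Put $x_0=Re_0$ and $x_{k+1}=x_k+s_k$ for $0\le k<P$. Then $x_P=\zeta Sx_0$.

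*Step III. Joining the cycles.* Put $g_{-1}=(\zeta S)^{-1}g_{P-1}$ and $D_{-1}=-g_{-1}/\|g_{-1}\|^2$. We have $\|D_{-1}\|=1+O(\eta)$ and $\|D_0\|=1/\eta$. Hence the equation

$$t=1-\eta^2t^2\big(\|D_{-1}\|^2-D_{-1}^TD_0\big)$$

has a root $t=1+O(\eta)$. With $V=tD_{-1}-D_0$, this equation is equivalent to $(2-t)V^TD_0=-\|V\|^2$. Define

$$g_0=(2-t)\frac V{\|V\|^2}=-\eta w+O(\eta^2).\tag{4.8}$$

Then $g_0^TD_0=-1$ and $g_0^TV=2-t$, so $\tau_{-1}=1+g_0^TD_{-1}=1/t$. The identity $D_0=tD_{-1}-V$ is now exactly (4.2) for $k=-1$.

Extend the data to all $k\in\mathbb Z$ by

$$x_{k+P}=\zeta Sx_k,\quad g_{k+P}=\zeta Sg_k,\quad D_{k+P}=\zeta^{-1}SD_k,\quad F_{k+P}=\zeta^2F_k.\tag{4.9}$$

For every $k$, the relations (4.1) hold, and

$$|\tau_k-1|\le\sigma,\qquad F_{k+1}-F_k=\tfrac34g_k^Ts_k.\tag{4.10}$$

The update (4.2) holds unless $k\equiv M\pmod P$, and in that case $D_{k+1}$ is a restart.

### 4.2 Verification

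We first prove the inequality needed for interpolation. Put

$$E(i,j)=F_i-F_j-g_j^T(x_i-x_j).$$

**Lemma 4.2** *There is a constant $c_0\in(0,1/4]$, depending only on $\sigma$ and $\eta$, such that*

$$E(i,j)\ge c_0\big(\|x_i-x_j\|^2+h\|g_i-g_j\|^2\big)\quad\text{for all }i,j\in\mathbb Z.\tag{4.11}$$

*Proof* By (4.9), it suffices to estimate $E(j,i)$ and $E(i,j)$ for $0\le i<P$ and $j>i$. The vectors $x_k$ and $g_k$ are $O(1)$ for $k\ge0$. Hence a lower bound by a fixed positive multiple of $\|x_i-x_j\|^2+h$ is sufficient.

*Case I: $1\le i<j<P$.* By (4.10) and the identity $-g_l^Ts_l=y_l^Ts_l/\tau_l$,

$$E(j,i)=\sum_{l=i}^{j-1}\Big[(g_l-g_i)^Ts_l+\frac{y_l^Ts_l}{4\tau_l}\Big],$$

$$E(i,j)=\sum_{l=i}^{j-1}\Big[(g_j-g_{l+1})^Ts_l+\Big(1-\frac1{4\tau_l}\Big)y_l^Ts_l\Big].$$

By (4.5), $y_k^Ts_l\ge\frac12\|y_k\|\ell_l$ for $1\le k,l\le M$. With both indices in $[i,j)$, it follows that

$$E(j,i)\ge\frac1{10}\sum_{k\le l}\|y_k\|\ell_l,\qquad E(i,j)\ge\frac1{10}\sum_{k\ge l}\|y_k\|\ell_l.$$

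Now $\|y_k\|\ge\eta\ell_k$ and $\ell_k\ge h\|y_k\|$. Each double sum is therefore at least $\frac\eta2(\sum\ell_k)^2$, and also at least $\frac h2(\sum\|y_k\|)^2$. The triangle inequality gives (4.11).

*Case II: $0=i<j<P$.* By (4.5) and (4.8),

$$E(j,0)=\sum_{l=0}^{j-1}\big(\tfrac34g_l-g_0\big)^Ts_l\ge\frac\eta5\sum_{l=0}^{j-1}\ell_l\ge\frac\eta5\max\{h,\|x_j-x_0\|\}.$$

In the coordinates of Step I, $s_0=(h,0)$ and the first coordinate of $g_j$ is nonnegative. Thus

$$E(0,j)=E(1,j)+F_0-F_1+g_j^Ts_0\ge E(1,j)+\tfrac34\eta h.$$

We conclude by Case I and $\|x_j-x_0\|\le\|x_j-x_1\|+h$.

*Case III: $P\le j<2P$.* Put $w'=Sw$ and $\nu'=S\nu$. Then

$$w^Tw'=\nu^Tw'=-\tfrac12,\qquad w^T\nu'=\nu^T\nu'=\tfrac12.$$

Let $a=\sum_{l=i}^{P-2}\|s_l\|$ and $b=\sum_{l=P}^{j-1}\|s_l\|$. Both are at most $1+O(\eta)$. By construction,

$$x_{P-1}-x_i=a(w+O(\eta)),\quad x_P-x_{P-1}=-h(\nu+O(\eta)),\quad x_j-x_P=b(w'+O(\eta)),$$

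$$F_i\ge F_{P-1}=F_P+\tfrac34h(1+O(\eta)),\qquad F_P-F_j=O(\eta)b.$$

If $i\ge1$, then $g_i=\nu+O(\eta)$, and

$$E(j,i)=E(P-1,i)+F_j-F_{P-1}-g_i^T(x_j-x_{P-1})\ge E(P-1,i)+\frac h5+\frac b3.$$

This suffices by Case I, since $\|x_j-x_i\|\le\|x_{P-1}-x_i\|+h+b$. If $i=0$, then (4.3) and (4.8) give $E(j,0)=\eta(1-b/2)+O(\eta^2)\ge\eta/3$.

In the other direction,

$$E(i,j)=E(P,j)+F_i-F_P+g_j^T(x_P-x_i).$$

If $j>P$, then $g_j=\nu'+O(\eta)$, and the right-hand side is at least $E(P,j)+h/5+a/3$. If $j=P$, then $g_j=-\eta w'+O(\eta^2)$, and it is at least $h/2+\eta a/3$. These bounds suffice by Case II and (4.9), since $\|x_j-x_i\|\le a+h+\|x_j-x_P\|$.

*Case IV: $j\ge2P$.* For $0\le k<P$, we have $F_k=\eta/4+O(\eta^2)$. Also $g_0^Tx_0=\eta/2+O(\eta^2)$, and $g_k^Tx_k=1/2+O(\eta)$ for $1\le k<P$. Hence $F_i$ and $g_i^Tx_i-F_i$ are both at least $\eta/5$. By (4.9), $F_j$ and $g_j^Tx_j-F_j$ are positive.

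Let $J=\lfloor j/P\rfloor$. If $J\le n-2$, then $x_i$ and $x_j$ lie in the orthogonal planes $\operatorname{span}\{e_0,e_1\}$ and $\operatorname{span}\{e_J,e_{J+1}\}$. The vectors $g_i$ and $g_j$ lie within $O(\eta^2)$ of the respective planes. If $J>n-2$, then $x_j$ and $g_j$ are $O(\eta^2)$ by the choice of $n$. In both situations $g_i^Tx_j$ and $g_j^Tx_i$ are $O(\eta^2)$. Therefore

$$E(i,j)=F_i+(g_j^Tx_j-F_j)-g_j^Tx_i\ge\eta/6,$$

$$E(j,i)=F_j+(g_i^Tx_i-F_i)-g_i^Tx_j\ge\eta/6.$$

This completes the proof. □

Next, we show that the algorithm follows the prescribed path once the objective is suitably scaled.

**Lemma 4.3** *Let $\sigma_1<1/2$ and $0<\mu\le1/(4M)$. Suppose that $f(x_k)=\mu F_k$ and $\nabla f(x_k)=\mu g_k$ for all $k$. Then $x_{-1},x_0,x_1,\dots$ is a run of Algorithm 1 with strong Wolfe stepsizes, for every choice of scaling parameters with $0<\theta_k\le\theta_k^{\rm OS}$.*

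*Proof* The prescribed directions and stepsizes are

$$d_k=\mu\|g_k\|^2D_k,\qquad\alpha_k=\frac{\|s_k\|}{\mu\|g_k\|^2\|D_k\|}.$$

The first direction is $-\nabla f(x_{-1})$, and (4.10) gives the strong Wolfe conditions. The stepsizes and the ratios (2.5) have period $P$, and the ratios do not depend on $\mu$. It therefore remains to show that $\beta_M=0$, and that $\lambda_k^*\ge1$ for the other $k\in\{0,\dots,P-1\}$. Note that $\ell_k\ge1/M\ge4\mu$ for all these $k$.

For $k=0$, we have $\tau_0=1$ and $g_0^Tg_1=O(\eta^2)$. Hence $p_0=O(1)$ and $p_0+\rho_0^2=y_0^Tg_1/\|g_0\|^2>0$. Also $\alpha_0=h(1+O(\eta))/(\mu\eta)\ge1/\eta$. By (2.8), $\lambda_0^*\ge1/\eta-O(1)\ge1$.

For $1\le k\le M$, Step I gives

$$p_k=\pm\delta_k(1+O(\eta)),\qquad\rho_k^2=2\delta_k^2(1+O(\eta)),\qquad\alpha_k\tau_k=\frac{\ell_k\delta_k}\mu(1+O(\eta)),$$

and $u_k^{-2}=O(\eta^2)$. The sign is positive for $k<M$ and negative for $k=M$. By (2.7), $\theta_k^{\rm OS}=2\mu\delta_k(1+O(\eta))/\ell_k$. For $\theta_k=\theta_k^{\rm OS}$, formula (2.8) therefore yields

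$$\lambda_k^*=\pm\frac{\ell_k}{2\mu}(1+O(\eta))+O(\eta),\qquad\text{where }\frac{\ell_k}{2\mu}\ge2.$$

The quantity $p_k+\rho_k^2/\tau_k$ has the sign of $p_k$, so a smaller $\theta_k$ moves $\lambda_k^*$ further in the same direction. Thus $\lambda_k=1$ for $k<M$, and $\lambda_M=0$. By (2.6), $\beta_M^{\rm HS}<0$, and so $\beta_M=0$.

For $k=P-1$, the direction is the negative gradient. Hence $u_k=1$, $p_k=-\tau_k$ and $\rho_k\ge\tau_k$. By (2.8), $\lambda_k^*\ge\alpha_k=h(1+O(\eta))/\mu\ge1$. □

**Theorem 4.1** *Let $0<\sigma_1<\sigma_2<1$ with $\sigma_1<1/2$. There are constants $\kappa_0,C,c>0$, depending only on $\sigma_2$, with the following property. Whenever $L\le1$ and $\kappa=L/m\ge\kappa_0$, there exist a dimension $n\le C\kappa$, a function $f$ on $\mathbb R^n$ satisfying Assumption 1, and a run of Algorithm 1 with strong Wolfe stepsizes such that*

$$f(x_k)-f^*\ge\frac34\exp\Big(-\frac{Cm^2k}L\Big)\big(f(x_0)-f^*\big)\quad\text{for all }k\ge0.\tag{4.12}$$

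*In particular, $N(\varepsilon)\ge cLm^{-2}\log(1/\varepsilon)$ for $0<\varepsilon\le1/2$. The same function and run serve for every choice $0<\theta_k\le\theta_k^{\rm OS}$, including ADHCG$_1$ and ADHCG$_2$.*

*Proof* Take $c_0$ from Lemma 4.2, and put

$$\kappa_0=\frac2{c_0^2\eta^2},\qquad h=\frac2{c_0^2\kappa},\qquad\mu=\frac m{c_0},\qquad M=\Big\lfloor\frac1{4\mu}\Big\rfloor.$$

Since $L\le1$ and $c_0\le1/4$, we have $8\mu\le8/(c_0\kappa)\le h\le\eta^2$. Thus $M\ge1/(8\mu)$, and (4.3) holds. By (4.7) and the choice of $n$, we have $n\le C\kappa$.

*Step I. The function.* Consider the triples $(x_k,\ g_k-c_0x_k,\ F_k-\frac{c_0}2\|x_k\|^2)$. By (4.11),

$$E(i,j)-\frac{c_0}2\|x_i-x_j\|^2\ge\frac{c_0h}2\|g_i-g_j-c_0(x_i-x_j)\|^2.$$

Hence these triples satisfy the hypothesis of Lemma 4.1 with $K=1/(c_0h)$. Adding $\frac{c_0}2\|x\|^2$ to their interpolant gives a $c_0$-strongly convex function $F$ with $F(x_k)=F_k$ and $\nabla F(x_k)=g_k$. The Lipschitz constant of $\nabla F$ is at most

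$$c_0+\frac1{c_0h}\le\frac2{c_0h}=c_0\kappa.$$

Thus $f=\mu F$ satisfies Assumption 1. Since $x_k$, $g_k$ and $F_k$ tend to zero as $k\to\infty$, we have $x^*=0$ and $f^*=0$.

*Step II. The rate.* By Lemma 4.3, the run starting at $x_{-1}$ reaches $x_{k-1}$ after $k$ iterations. Since $F_k$ is decreasing, (4.9) gives

$$F_{k-1}\ge\zeta^{2\lceil k/P\rceil}F_{-1}\ge\zeta^2\zeta^{2k/P}F_{-1}.$$

By (4.7), $\zeta^2\ge3/4$ and $-\log\zeta^2\le4h/\eta$. Also $1/P\le4\mu$. Hence

$$\frac{-\log\zeta^2}P\le\frac{16h\mu}\eta=\frac{32}{c_0^3\eta}\cdot\frac{m^2}L.$$

After renumbering the iterates, this is (4.12). The bound on $N(\varepsilon)$ follows because $\log(3/(4\varepsilon))\ge\frac12\log(1/\varepsilon)$ for $\varepsilon\le1/2$. □

Theorems 3.1(iv) and 4.1 give the first row of the table in Section 1. For the second row, apply Theorem 4.1 with $L=1$. The resulting function also satisfies Assumption 1 for every larger $L$, and Theorem 3.1(iii) gives the matching upper bound when $L\le1/m$.

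The example also rules out the $O(1/k)$ bound that the gradient method has on smooth convex functions [14].

**Corollary 4.1** *Let $\sigma_1<1/2$. For every integer $k\ge\kappa_0^2$, there is a convex function with 1-Lipschitz gradient, in dimension $O(\sqrt k)$, on which ADHCG$_1$ and ADHCG$_2$ have a run with strong Wolfe stepsizes such that $x_0\ne x^*$ and*

$$f(x_k)-f^*\ge c\,\frac{\|x_0-x^*\|^2}{\sqrt k}.$$

*Here $c>0$ depends only on $\sigma_2$.*

*Proof* Apply (4.12) with $L=1$ and $m=k^{-1/2}$, and use $f(x_0)-f^*\ge\frac m2\|x_0-x^*\|^2$. □

## 5 Arbitrary scaling parameters

Theorem 4.1 does not cover $\theta_k>\theta_k^{\rm OS}$, and Theorem 3.1(ii) shows that such choices can do better. Nevertheless, no choice of $\theta_k$ removes the dependence on the units of $f$.

The next example builds on an observation of Powell [18]. On a multiple of $\|x\|^2$ in the plane, the Fletcher–Reeves method with exact line searches preserves the angle between the direction and the gradient. We use finitely many inexact steps to make this angle unfavorable, while keeping $\lambda_k=1$.

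**Theorem 5.1** *Let $\sigma_1<1/2$, $1<\kappa\le2$ and $L\le1/2$. There exist a function $f$ on $\mathbb R^2$ satisfying Assumption 1, a starting point and strong Wolfe stepsizes such that, for every choice of $\theta_k>0$, Algorithm 1 satisfies*

$$f(x_k)-f^*\ge c\,e^{-8Lk}\big(f(x_0)-f^*\big)\quad\text{for all }k\ge0.$$

*The constant $c>0$ depends only on $\kappa,\sigma_1,\sigma_2$. All but finitely many of the line searches are exact.*

*Proof* Let $\sigma=\min\{\sigma_2,1/4\}$, $\mu=(m+L)/2$ and $x_0=(1,0)$. Fix a smooth function $\varphi$, supported within distance $1/4$ of $x_0$, with $\varphi(x_0)=0$ and $\nabla\varphi(x_0)=(0,1)$. Choose $\delta\in(0,1/2]$ such that

$$\delta\sup\|\nabla^2\varphi\|\le\frac{\kappa-1}{\kappa+1},\qquad1+\delta^2\le\frac1{2\sigma_1}.$$

Then $f(x)=\mu(\frac12\|x\|^2+\delta\varphi(x))$ satisfies Assumption 1, and $f^*=0$.

The exact first step leads to $x_1=(\delta^2,-\delta)/(1+\delta^2)$. It lowers $f$ by $\mu/(2(1+\delta^2))$, which is at least $\sigma_1\alpha_0\|g_0\|^2=\sigma_1\mu$. Since $g_1^Tg_0=0$, the DY and HS parameters coincide at this step. Writing $v_k=(u_k^2-1)^{1/2}$, we obtain $v_1=\delta/(1+\delta^2)$.

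For $k\ge1$, take $\alpha_k=\tau_k/(\mu u_k^2)$, where

$$\tau_k=1-\sigma\ \text{ if }v_k^2<\frac1{8\mu},\qquad\tau_k=1\ \text{ otherwise}.$$

Then

$$\frac{\|x_{k+1}\|^2}{\|x_k\|^2}=1-\frac{\tau_k(2-\tau_k)}{u_k^2}\ge\frac{v_k^2}{1+v_k^2}\ge\exp(-v_k^{-2}).\tag{5.1}$$

The norms decrease, so the iterates remain in the disc $\|x\|\le1/2$, where $f=\frac\mu2\|x\|^2$. Hence $y_k=\mu\alpha_kd_k$, and the chosen $\tau_k$ agrees with (2.5). Each step lowers $f$ by $(1-\tau_k/2)\alpha_k\|g_k\|^2$, so the strong Wolfe conditions hold.

Moreover, $-p_k=\rho_k^2/\tau_k=\tau_k/u_k^2=\mu\alpha_k$. Formula (2.8) therefore gives $\lambda_k^*=\alpha_k$, whatever the value of $\theta_k$.

We show by induction that $v_k^2\le2/(9\mu)$ and $\lambda_k=1$ for $k\ge1$. The bound holds for $k=1$. Whenever it holds, $\mu u_k^2\le\frac12+\frac29<\tau_k$, so $\alpha_k>1$ and $\lambda_k=1$. Since $|\det(d_k,g_{k+1})|=|\det(d_k,g_k)|=v_k\|g_k\|^2$, formula (2.1) then gives

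$$v_{k+1}=\beta_k^{\rm DY}\frac{|\det(d_k,g_{k+1})|}{\|g_{k+1}\|^2}=\frac{v_k}{\tau_k}.$$

By the choice of $\tau_k\ge3/4$, the bound holds for $k+1$.

Thus $v_k$ grows geometrically until $v_k^2\ge1/(8\mu)$. From then on it is constant and the line searches are exact. The sum of $v_k^{-2}$ over the first phase is at most $v_1^{-2}/(1-(1-\sigma)^2)$, and each later term is at most $8\mu\le8L$. Multiplying the inequalities (5.1), and using $f(x_1)/f(x_0)=\delta^2/(1+\delta^2)$, proves the theorem. □

Fix $\kappa>1$ as close to one as desired, and let $L\to0$. The worst-case linear convergence factor then tends to one for every scaling rule.

## 6 Conclusions

We have determined the worst-case complexity of both published variants of ADHCG on strongly convex functions with $L\le1$ and $\kappa\ge\kappa_0$, under Wolfe line searches with $\sigma_1<1/2$. In this range, the convergence theorem of [12] can be strengthened to $O(Lm^{-2}\log(1/\varepsilon))$ iterations, and this order cannot be improved. The loss relative to steepest descent comes from the dependence of the hybridization parameter on the units of the objective. Changing the scaling parameter cannot remove this dependence, but the normalized weight (2.9) does, and it achieves $O(\kappa\log(1/\varepsilon))$.

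The example of Theorem 4.1 uses specially chosen strong Wolfe stepsizes and a dimension of order $\kappa$. It does not describe any particular line search code, and so it is compatible with the experiments in [12]. We have not determined the sharp order in fixed dimension, under exact line searches, or for ADHCG$_1$ when $L$ is large and $m<1$.
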